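# SHARP CONDITIONS FOR STRONG CONSISTENCY IN THE HETEROSCEDASTIC PARTLY LINEAR REGRESSION MODEL UNDER $k$-WISE NEGATIVELY ASSOCIATED SAMPLES

Claude

*Autonomous unpublished manuscript*

For the fixed design model $y_i=x_i\beta+g(t_i)+\sigma_ie_i$, Liang and Jing proved that the least squares and weighted least squares estimators are strongly consistent when the smoothing weights are $O(n^{-1/2})$ and the errors are negatively associated (NA), identically distributed and square integrable. We determine how large the NA subfamilies of errors must be. We keep their other assumptions and let the weights be $O(n^{-\alpha})$, $1/2\le\alpha<1$. If every $k$ errors are NA, strong consistency of the slope estimators is guaranteed for all admissible designs and weights exactly when $k\ge4$ and $\alpha>3/4$. If every $k_n$ of $e_n,e_{n+1},\dots$ are NA and $\alpha<3/4$, it is guaranteed exactly when $k_n/\log n\to\infty$. The same growth condition characterizes uniform strong consistency of the estimators of $g$ at the design points, for the whole range of $\alpha$. Counterexamples exist for every nondegenerate centered error law with finite variance.

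**Key words:** Partial Linear Model, $k$-wise Negative Association, Maximal Inequality, Strong Consistency, Counterexample.

**AMS subject classifications:** 62G05, 60F15, 60E15.

## 1. Introduction

We work with the heteroscedastic partly linear model

$$y_i=x_i\beta+g(t_i)+\sigma_ie_i,\qquad 1\le i\le n. \tag{1.1}$$

Here $(x_i,t_i,u_i)$, $i\ge1$, is a nonrandom sequence, $\sigma_i^2=f(u_i)$, the functions $f$ and $g$ are defined on $[0,1]$, and the $e_i$ are centered errors.

The partly linear model goes back to Engle et al. [5]. Strong consistency of least squares estimators in (1.1) was proved by Chen, Ren and Hu [4] for i.i.d. errors and by Liang and Jing [9] for negatively associated (NA) errors. Further results are due to Baek and Liang [3] for NA errors, and to Wang, Deng and Hu [18] for the larger class of widely orthant dependent errors.

Each of these assumptions constrains the joint law of all $n$ errors. The ordinary strong law, by contrast, needs negative dependence only of pairs (Matula [10]). One may therefore hope that the theorem of [9] needs negative association only of subfamilies of bounded size.

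We show that it does not, and we find the two ways in which the loss can be repaired. One can let the size of the NA subfamilies grow faster than $\log n$. For the slope, one can instead reduce the weights from $O(n^{-1/2})$ to $O(n^{-\alpha})$ with $\alpha>3/4$, and then subfamilies of size four suffice. None of $\log n$, $3/4$ and four can be lowered.

Section 2 gives the estimators and assumptions. Section 3 states the results and compares them with earlier work, and Section 4 contains the proofs.

## 2. (Weighted) Least Squares Estimators

Given nonrandom weight functions $W_{nj}(\cdot)$, put

$$\tilde x_i=x_i-\sum_{j=1}^nW_{nj}(t_i)x_j,\qquad \tilde y_i=y_i-\sum_{j=1}^nW_{nj}(t_i)y_j,$$

and let $a_i=1/f(u_i)$, $S_n^2=\sum_{i\le n}\tilde x_i^2$ and $T_n^2=\sum_{i\le n}a_i\tilde x_i^2$. The least squares estimators, and their weighted versions for known $f$, are

$$\hat\beta_n=S_n^{-2}\sum_{i=1}^n\tilde x_i\tilde y_i,\qquad \hat g_n(t)=\sum_{j=1}^nW_{nj}(t)(y_j-x_j\hat\beta_n),$$

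$$\tilde\beta_n=T_n^{-2}\sum_{i=1}^na_i\tilde x_i\tilde y_i,\qquad \tilde g_n(t)=\sum_{j=1}^nW_{nj}(t)(y_j-x_j\tilde\beta_n).$$

The letter $C$ stands for positive constants that may change from line to line. We use the following assumptions.

- **(A1)** $0<C_1\le S_n^2/n\le C_2$ for all large $n$.
- **(A2)** $f$ and $g$ are continuous, and $0<m_0\le f(u_i)\le M_0$ for all $i$.
- **(A3)** $\max_{i\le n}\sum_{j\le n}|W_{nj}(t_i)|=O(1)$ and $\max_{i,j\le n}|W_{nj}(t_i)|=O(n^{-\alpha})$.
- **(A4)** $\max_{i\le n}|\sum_{j\le n}W_{nj}(t_i)-1|\to0$, and $\max_{i\le n}\sum_{j\le n}|W_{nj}(t_i)|I(|t_i-t_j|>\delta)\to0$ for each $\delta>0$.
- **(A5)** $\max_{i\le n}|\sum_{j\le n}W_{nj}(t_i)x_j|=O(1)$.

A choice of design, weights, $f$ and $g$ satisfying (A1)–(A4) is called an *$\alpha$-scheme*. For $\alpha=1/2$ these are the conditions of [9, Theorem 3.3].

## 3. Main Results

A finite family of random variables is NA if $\operatorname{Cov}(\phi,\psi)\le0$ whenever $\phi$ and $\psi$ are nondecreasing functions of disjoint subfamilies and the covariance exists. A sequence is NA if all its finite subfamilies are. The notion is due to Alam and Saxena [1] and Joag-Dev and Proschan [6]. Our starting point is the following result.

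**Theorem 3.1:** ([9]) *Let $\{e_i\}$ be NA and identically distributed, with mean zero and finite variance. For every $1/2$-scheme,*

$$\hat\beta_n\to\beta\quad\text{and}\quad\tilde\beta_n\to\beta\quad\text{a.s.} \tag{3.2}$$

*If (A5) holds as well, then*

$$\max_{i\le n}|\hat g_n(t_i)-g(t_i)|\to0\quad\text{and}\quad\max_{i\le n}|\tilde g_n(t_i)-g(t_i)|\to0\quad\text{a.s.} \tag{3.3}$$

**Definition:** A family is *$k$-wise NA* if each subfamily with at most $k$ members is NA. Given integers $2\le k_1\le k_2\le\cdots$, a sequence $\{e_i\}$ is *NA of order $(k_n)$* if $\{e_i,\ i\ge n\}$ is $k_n$-wise NA for every $n$.

For $k=2$ this is pairwise negative quadrant dependence. Strong laws under that assumption were obtained by Matula [10] and, for a single sequence of weights, by Li, Rosalsky and Volodin [8]. The estimators above involve triangular arrays of weights. Arrays are usually handled by moment or exponential inequalities, such as those of Shao [16] under full negative association.

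For limited *independence*, Szynal [17] showed that the Hsu–Robbins theorem holds for quadruplewise independent variables but not for pairwise independent ones. Schmidt, Siegel and Srinivasan [15] derived tail bounds from product moments of limited order; see Saks, Srinivasan and Valieva [14] for recent developments. We know of no earlier sharp consistency result under $k$-wise negative association.

In both of our theorems, $F$ is any fixed nondegenerate distribution with mean zero and finite variance.

**Theorem 3.2:** *Let $k\ge2$ and $1/2\le\alpha<1$. Relation (3.2) holds for every $\alpha$-scheme and every $k$-wise NA sequence with marginal law $F$ if and only if*

$$k\ge4\quad\text{and}\quad\alpha>3/4 .$$

**Theorem 3.3:** *Consider all error sequences that have marginal law $F$ and are NA of order $(k_n)$.*

*(i) Let $1/2\le\alpha<3/4$. Relation (3.2) holds for all these sequences and all $\alpha$-schemes if and only if $k_n/\log n\to\infty$.*

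*(ii) Let $1/2\le\alpha<1$. Relation (3.3) holds for all these sequences and all $\alpha$-schemes satisfying (A5) if and only if $k_n/\log n\to\infty$.*

**Remark 3.1:** Taking $\alpha=1/2$, we see that Theorem 3.1 extends to negative association of order $(k_n)$ precisely when $k_n/\log n\to\infty$.

**Remark 3.2:** The threshold $3/4$ is the same for every $k\ge4$. Independence behaves differently. For bounded $2r$-wise independent errors, the sums in Lemma 4.2 below have $2r$-th moment $O(n^{-r\alpha})$, so the usual moment argument gives (3.2) once $\alpha>1/r$. Thus, for bounded errors and the weights of Theorem 3.1, six-wise independence is enough, while no fixed order of negative association is.

**Remark 3.3:** The counterexamples have $f\equiv1$, $g\equiv0$, $u_i\equiv0$, $x_i\in\{0,1\}$ and nonnegative weights summing to one. Convergence fails with probability one. Since $u_i$ is constant, the slope estimator of [9] with estimated $f$ equals $\hat\beta_n$ whenever it is defined, so it fails together with $\hat\beta_n$. In Theorem 3.3 the $t_i$ are distinct and equidistributed in $[0,1]$.

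**Remark 3.4:** The weights in the counterexamples average over irregular sets of observations. The necessity statements concern the whole class of schemes, and make no claim about a particular kernel. For the slope, we do not decide the boundary case in which $\alpha=3/4$, $k_n\to\infty$ and $\liminf k_n/\log n<\infty$.

## 4. Proofs of the Main Results

We use the following facts from [6]. A union of independent NA families is NA. Nondecreasing functions of disjoint parts of an NA family are NA, and so are nonincreasing functions. Nonnegative NA variables satisfy $E\prod Z_j\le\prod EZ_j$. We also use the theorem of [10] that integrable, identically distributed, $2$-wise NA variables obey the strong law of large numbers.

The first lemma produces the exponent $3/4$. Its bound grows like $\sqrt N$ in the number of linear forms. The use of powers of an inner product in Step 3 is in the spirit of Welch's bound [19].

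**Lemma 4.1:** *Let $\xi_1,\dots,\xi_n$ be $4$-wise NA with values in $[0,1]$ and $E\xi_i\le q$, where $n^{-1/2}\le q\le1$. Put $X_i=\xi_i-E\xi_i$. If $c_1,\dots,c_N\in\mathbb R^n$ satisfy $\|c_s\|_2^2\le w$, then for $x>0$, with an absolute constant $C$,*

$$P\Big(\max_{s\le N}|\langle c_s,X\rangle|>x\Big)\le\frac{C\,n\sqrt N\,q^2w^2}{x^4}.$$

**Proof:** *Step 1: covariances.* Let $\rho_{ij}=-\operatorname{Cov}(\xi_i,\xi_j)\in[0,q^2]$ for $i\ne j$, and let $\rho_{ii}=0$. For real $b_i$, the inequality $\operatorname{Var}(\sum|b_i|\xi_i)\ge0$ gives $\sum\rho_{ij}|b_ib_j|\le q\sum b_i^2$. So the matrix $(\rho_{ij})$ has operator norm at most $q$, and

$$\sum_{i,j}\rho_{ij}\le nq,\qquad\sum_i\Big(\sum_j\rho_{ij}\Big)^2\le nq^2,\qquad\sum_{i,j}\rho_{ij}^2\le nq^3. \tag{4.4}$$

We need Newman's comparison device [12]. Let $\phi,\phi^*$ be functions of one part of an NA family and $\psi,\psi^*$ functions of a disjoint part. If $\phi^*\pm\phi$ and $\psi^*\pm\psi$ are nondecreasing, then

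$$|\operatorname{Cov}(\phi,\psi)|\le-\operatorname{Cov}(\phi^*,\psi^*). \tag{4.5}$$

This follows by adding $\operatorname{Cov}(\phi^*+\phi,\psi^*\pm\psi)\le0$ and $\operatorname{Cov}(\phi^*-\phi,\psi^*\mp\psi)\le0$.

Put $M_{ijkl}=EX_iX_jX_kX_l$ and $\eta_i=\xi_i+q$, so that $|X_i|\le\eta_i\le2$. If $i,j,k,l$ take $d$ distinct values, negative association gives

$$|M_{ijkl}|\le E\eta_i\eta_j\eta_k\eta_l\le Cq^d. \tag{4.6}$$

If $l\notin\{i,j,k\}$, apply (4.5) with $\phi=X_iX_jX_k$, $\phi^*=\xi_i+\xi_j+\xi_k$ and $\psi=\psi^*=X_l$. This gives

$$|M_{ijkl}|\le\rho_{il}+\rho_{jl}+\rho_{kl}. \tag{4.7}$$

*Step 2: fourth moments.* We claim that

$$\sum_{i,j,k,l}M_{ijkl}^2\le Cn^2q^4. \tag{4.8}$$

By (4.6), the terms with $d\le2$ contribute at most $C(nq^2+n^2q^4)\le Cn^2q^4$. When $d=3$, some index occurs only once. Multiplying (4.6) by (4.7), we see that these terms contribute at most $Cq^3n\sum\rho_{ij}\le Cn^2q^4$.

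Now let $d=4$. By symmetry, at the cost of a factor $6$, we may keep only the terms in which $\rho_{ij}$ is the largest of the six values of $\rho$ within the quadruple. Then $|M_{ijkl}|\le3\rho_{ij}$ by (4.7). Also $M_{ijkl}=\operatorname{Cov}(X_iX_j,X_kX_l)+\rho_{ij}\rho_{kl}$, and $\eta_i\eta_j\pm X_iX_j$ is nondecreasing in $(\xi_i,\xi_j)$. Hence (4.5) yields

$$M_{ijkl}^2\le-3\rho_{ij}\operatorname{Cov}(\eta_i\eta_j,\eta_k\eta_l)+3\rho_{ij}^2\rho_{kl}. \tag{4.9}$$

Both terms on the right are nonnegative for every quadruple of distinct indices, so we may sum them over all such quadruples. By (4.4), the second term sums to at most $3n^2q^4$.

For the first term, set

$$Q_1=\sum_{i\ne j}\rho_{ij}\eta_i\eta_j,\qquad Q_2=\sum_{k\ne l}\eta_k\eta_l .$$

Disjoint pairs have nonpositive covariance, and the covariance of overlapping pairs is bounded above by (4.6). With (4.4) this gives

$$\operatorname{Var}Q_1\le C(q^3\cdot nq^2+q^2\cdot nq^3)\le Cnq^5,\qquad\operatorname{Var}Q_2\le C(n^3q^3+n^2q^2)\le Cn^3q^3.$$

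Therefore

$$\begin{aligned}
-\sum_{\text{disjoint}}\rho_{ij}\operatorname{Cov}(\eta_i\eta_j,\eta_k\eta_l)
&=-\operatorname{Cov}(Q_1,Q_2)+\sum_{\text{overlapping}}\rho_{ij}\operatorname{Cov}(\eta_i\eta_j,\eta_k\eta_l)\\
&\le Cn^2q^4+Cnq\,(nq^3+q^2)\le Cn^2q^4 .
\end{aligned}$$

This proves (4.8).

*Step 3: the maximum.* Partition the event in the lemma into at most $2N$ events $\Omega_r$, on each of which one fixed form $\pm\langle c_s,X\rangle$ exceeds $x$. Discard null events, and put $p_r=P(\Omega_r)$ and $\mu_r=E(X\mid\Omega_r)$. By Cauchy–Schwarz, $\|\mu_r\|_2^2\ge x^2/w$.

Let $X'$ be an independent copy of $X$. The left side of (4.8) equals $E\langle X,X'\rangle^4$. Given that both copies fall in $\Omega_r$, the mean of $\langle X,X'\rangle$ is $\|\mu_r\|_2^2$. By Jensen's inequality,

$$Cn^2q^4\ge\sum_rp_r^2\|\mu_r\|_2^8\ge\frac{x^8}{w^4}\cdot\frac{(\sum_rp_r)^2}{2N}.\qquad\square$$

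**Lemma 4.2:** *Let $\{e_j\}$ be identically distributed with mean zero and finite variance. Let $\mathcal C_n\subset\mathbb R^n$ consist of vectors with $\|c\|_1\le C$ and $\|c\|_\infty\le Cn^{-\alpha}$. Then $\max_{c\in\mathcal C_n}|\sum_{j\le n}c_je_j|\to0$ a.s. in each of the following cases.*

*(1) The errors are $4$-wise NA, $3/4<\alpha<1$ and $|\mathcal C_n|=1$.*

*(2) The errors are NA of order $(k_n)$ with $k_n/\log n\to\infty$, $\alpha=1/2$ and $|\mathcal C_n|\le n$.*

**Proof:** After splitting $c$ by sign and rescaling, we may assume that $0\le c_j\le n^{-\alpha}$, $\sum c_j\le1$ and $Ee_1^2\le1$. Since $\{-e_j\}$ satisfies the same hypotheses, it suffices to treat $\sum c_j(Y_j-EY_j)$ with $Y_j=e_j^+$. Note that $E(Y_j-z)^+\le1/z$ for $z>0$.

(1) Let $\nu=16^l$, and consider together all $n\in(\nu/16,\nu]$. Padded with zeros, their vectors lie in $\mathbb R^\nu$ and satisfy $\|c\|_2^2\le16\nu^{-\alpha}$. Write

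$$Y_j=\min(Y_j,1)+\sum_{r=0}^{l-1}\min\big((Y_j-2^r)^+,2^r\big)+R_j,\qquad R_j=(Y_j-2^l)^+.$$

Each of the first $l+1$ terms has the form $z\xi_j$, where $1\le z\le\nu^{1/4}$ and the $\xi_j$ satisfy the hypotheses of Lemma 4.1 with $q=z^{-2}$. Apply that lemma with $N\le\nu$ and $x=1/(zl^2)$. The probability that the centered weighted sum of this term exceeds $l^{-2}$ in absolute value, for some $n$ in the range, is at most $Cl^8\nu^{3/2-2\alpha}$. This remains summable in $l$ after multiplication by $l+1$. So, almost surely, these terms contribute at most $(l+1)/l^2$ for all large $l$.

The contribution of the $R_j$ is bounded throughout the range by $16\nu^{-\alpha}\sum_{j\le\nu}(R_j+ER_j)$. The mean of this bound is at most $32\nu^{3/4-\alpha}$, which is summable in $l$. Hence the bound tends to zero a.s.

(2) We use the product moment argument of [15]. If $Z_j\in[0,b]$ are $r$-wise NA and $\mu=\sum EZ_j$, then for $\varepsilon>0$

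$$P\Big(\sum Z_j\ge\mu+\varepsilon+rb\Big)\le\Big(\frac{\mu}{\mu+\varepsilon}\Big)^r. \tag{4.10}$$

Indeed, the sum of $Z_{j_1}\cdots Z_{j_r}$ over ordered tuples of distinct indices is at least $((\sum Z_j-rb)^+)^r$, and its mean is at most $\mu^r$.

The indices $j\le n^{1/4}$ contribute $o(1)$ by the strong law. For any fixed $K$ and all large $n$, the remaining variables are $\lceil K\log n\rceil$-wise NA. Fix $\varepsilon>0$ and apply (4.10) to them three times:

| $Z_j$ | bound on $\mu$ | $b$ | $r$ |
|---|---|---|---|
| $c_j\min(Y_j,n^{1/3})$ | $1$ | $n^{-1/6}$ | $\lceil K\log n\rceil$ |
| $c_j\min((Y_j-n^{1/3})^+,\varepsilon\sqrt n)$ | $n^{-1/3}$ | $\varepsilon$ | $9$ |
| $c_j(\varepsilon^{-1}-\min(Y_j,\varepsilon^{-1}))$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}n^{-1/2}$ | $\lceil K\log n\rceil$ |

For $K=K(\varepsilon)$ large, each probability is $O(n^{-3})$. This is summable over $n$ and $c\in\mathcal C_n$. Finite variance also gives $\max_{j\le n}Y_j\le\varepsilon\sqrt n$ eventually, a.s.

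The first two rows now give $\sum c_j(Y_j-EY_j)\le11\varepsilon+o(1)$. The third gives $\sum c_j(Y_j-EY_j)\ge-2\varepsilon-o(1)$. Both bounds hold a.s., uniformly in $c$. Let $\varepsilon\downarrow0$ along a sequence. $\square$

The next two lemmas prepare the counterexamples. Root and Kon [13] showed that the NA laws on a finite cube have nonempty interior. Lemma 4.3 is a quantitative stability statement of this kind. For a vector $z$ and a set $S$, write $z^S=\prod_{i\in S}z_i$.

**Lemma 4.3:** *Let $X$ be a random vector of signs with $\operatorname{Cov}(X_i,X_j)\le-\rho$ for $i\ne j$. Suppose that*

$$|\operatorname{Cov}(X^A,X^B)|\le\Delta\varepsilon^{|A|+|B|}$$

*for all disjoint nonempty $A,B$ with $3\le|A|+|B|\le k$. If $\Delta\varepsilon^2\exp(\varepsilon k)\le\rho$, then $X$ is $k$-wise NA.*

**Proof:** Let $\phi(z)=\sum_A\phi_Az^A$ and $\psi(z)=\sum_B\psi_Bz^B$ be nondecreasing functions of disjoint sets of signs, of total size at most $k$. For $i\in A$, the coefficient $\phi_A$ is the uniform average of $z^{A\setminus\{i\}}$ times half the increment of $\phi$ in coordinate $i$. This increment is nonnegative, so $|\phi_A|\le\phi_{\{i\}}$. The same holds for $\psi$.

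Expand the covariance and group the pairs $(A,B)$ by $(i,j)=(\min A,\min B)$. We obtain

$$\operatorname{Cov}(\phi(X),\psi(X))\le\sum_{i,j}\phi_{\{i\}}\psi_{\{j\}}\big[-\rho+\Delta\varepsilon^2(1+\varepsilon)^{k-2}\big]\le0.\qquad\square$$

We now hide a biased subset inside a $k$-wise NA vector. The random vectors in the proof form a small-bias space in the sense of Naor and Naor [11]. Removing a bias by mixing in another law is an idea used by Alon, Goldreich and Mansour [2]. Here a single Gaussian component removes all the unwanted pair correlations.

**Lemma 4.4:** *Fix $K\ge1$ and $0<\varepsilon\le1/8$, and let $L$ be even and sufficiently large. Take either*

$$\text{(a)}\ \ N=L,\ \ \gamma=3/4,\ \ \lambda=5\log L,\qquad\text{or}\qquad\text{(b)}\ \ N=L^2,\ \ \gamma=1,\ \ \lambda=\log^2L.$$

*Suppose that $k\le K\log L$, $0<p\le5/\lambda$ and*

$$\varepsilon^2\exp(\varepsilon k)\,(p\lambda+2L^{-1/4})\le1/2. \tag{4.11}$$

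*Then there are a $k$-wise NA vector $X\in\{-1,1\}^L$ with mean zero, sets $A_1,\dots,A_N\subset\{1,\dots,L\}$ of size at least $L^\gamma/4$, and disjoint events $\Omega_1,\dots,\Omega_N$ of total probability $p/2$ with the following property. Given $\Omega_s$, the variables $X_i$, $i\in A_s$, are independent with mean $\varepsilon$.*

**Proof:** *Step 1: the sets.* In case (a), let $V$ be an $L\times L$ matrix with rows $v_s$ and independent entries. Each entry equals $1$ and $-1$ with probability $L^{-1/4}/2$ each, and $0$ otherwise. With probability tending to one, the following four statements hold.

- Each row has at least $L^{3/4}/4$ entries equal to $1$. This follows from Chernoff's bound.
- $|\sum_sv_{si}v_{sj}|\le L^{1/3}$ for all $i\ne j$. Each sum has variance $L^{1/2}$, so Bernstein's inequality bounds each failure probability by $2\exp(-L^{1/6}/3)$.
- $\sum_s|v_s^S|\le5\log L$ whenever $|S|\ge4$. It suffices to check $|S|=4$. The sum is then binomial with parameters $L$ and $1/L$, and exceeds $5\log L$ with probability $O(L^{-5})$.
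- The operator norm satisfies $\|V\|\le L^{9/20}$.

For the last statement we use Latała's theorem [7]: a matrix with independent centered entries satisfies

$$E\|V\|\le C\Big[\max_s\Big(\sum_iEv_{si}^2\Big)^{1/2}+\max_i\Big(\sum_sEv_{si}^2\Big)^{1/2}+\Big(\sum_{s,i}Ev_{si}^4\Big)^{1/4}\Big].$$

Here the right side is $O(L^{7/16})$, and $7/16<9/20$.

Fix such a $V$. Let $G$ be a centered Gaussian vector with the positive semidefinite covariance matrix

$$\Gamma=L^{-1/10}\,\mathrm{Id}-L^{-1}V^{\mathsf T}V.$$

Then $\Gamma_{ii}\le L^{-1/10}$, and $|\Gamma_{ij}|\le L^{-2/3}$ for $i\ne j$.

In case (b), take $N=L^2$ independent uniform vectors $v_s\in\{-1,1\}^L$. For a nonempty set $S$, Hoeffding's inequality gives $P(|N^{-1}\sum_sv_s^S|>\lambda/L)\le2\exp(-\lambda^2/2)$. There are $\exp(O(\log^2L))$ sets of size at most $K\log L$. So we can fix the $v_s$ so that none of these events occurs and each $v_s$ has at least $L/4$ entries equal to $1$. Put $G=0$.

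In both cases let $A_s=\{i:v_{si}=1\}$. We have

$$\Big|N^{-1}\sum_sv_s^S\Big|\le\lambda/L\qquad(4\le|S|\le k), \tag{4.12}$$

and in case (b) this also holds for $|S|=2$.

*Step 2: the law.* Generate $X$ by one of three rules.

- **Rule I**, with probability $1-2p$. Choose a uniform perfect matching of the coordinates. Independently for each pair, assign $(1,-1)$ or $(-1,1)$ with equal probabilities.
- **Rule II**, with probability $p$. Choose $s\le N$ and a sign $\zeta$ uniformly. Let the $X_i$ be conditionally independent with means $\zeta\varepsilon v_{si}$.
- **Rule III**, with probability $p$. Sample $G$. Let the $X_i$ be conditionally independent with means $\varepsilon G_iI(\|G\|_\infty\le1)$.

Let $\Omega_s$ be the event that Rule II is used with index $s$ and $\zeta=1$. These events have the required property. Every rule is invariant under $X\mapsto-X$, so $EX^S=0$ when $|S|$ is odd.

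*Step 3: negative association.* Let $d=|S|$ be even, with $2\le d\le k$. Under Rule I, the mean of $X^S$ is $(-1)^{d/2}$ times the probability that $S$ is a union of matched pairs. It equals $-1/(L-1)$ for $d=2$, and in general its absolute value is

$$\prod_{r=1}^{d/2}\frac{d-2r+1}{L-2r+1}\le(k/L)^{d/2}=\varepsilon^d\Big(\frac{k}{\varepsilon^2L}\Big)^{d/2}.$$

Under Rule II, the mean is $\varepsilon^dN^{-1}\sum_sv_s^S$.

Under Rule III, the mean differs from $\varepsilon^dEG^S$ by at most $\varepsilon^dL^{-2}$. Indeed, Hölder's inequality and the Gaussian tail bound give

$$E\big[|G^S|\,I(\|G\|_\infty>1)\big]\le(2dL^{-1/10})^{d/2}\big(2L\exp(-L^{1/10}/2)\big)^{1/2}\le L^{-2}.$$

Moreover, $|EG^S|\le(kL^{-2/3})^{d/2}$ by the pairing formula for Gaussian moments.

Take $d=2$. In case (a), the contributions of Rules II and III cancel up to $L^{-2}$, by the definition of $\Gamma$. In case (b), they total at most $p\varepsilon^2\lambda/L\le5/(64L)$ in absolute value. Since $p\to0$ as $L\to\infty$, in both cases

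$$-2/L\le EX_iX_j\le-1/(2L).$$

For $4\le d\le k$, the estimates above and (4.12) give

$$|EX^S|\le\varepsilon^d\Big[\frac{k^2}{\varepsilon^4L^2}+\frac{p\lambda}{L}+\frac{k^2}{L^{4/3}}+\frac1{L^2}\Big]\le\varepsilon^d\Big(\frac{p\lambda}L+L^{-5/4}\Big).$$

In particular, $|EX^S|\le C\varepsilon^{|S|}/L$ for all $1\le|S|\le k$, with $C$ depending only on $\varepsilon$. Hence, for disjoint nonempty $A,B$ with $3\le|A|+|B|\le k$,

$$|\operatorname{Cov}(X^A,X^B)|\le\varepsilon^{|A|+|B|}\big(p\lambda/L+2L^{-5/4}\big).$$

By (4.11), Lemma 4.3 applies with $\rho=1/(2L)$. $\square$

**Proof of Theorem 3.2:** *Sufficiency.* We treat $\tilde\beta_n$. For $\hat\beta_n$, replace $a_i$ by $1$. Put $b_{ni}=a_i\tilde x_i/T_n^2$ and $\tilde g_i=g(t_i)-\sum_jW_{nj}(t_i)g(t_j)$. Then

$$\tilde\beta_n-\beta=\sum_jb_{nj}\sigma_je_j-\sum_j\Big(\sum_ib_{ni}W_{nj}(t_i)\Big)\sigma_je_j+\sum_ib_{ni}\tilde g_i. \tag{4.13}$$

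By (A1) and (A2), $\sum b_{ni}^2=O(1/n)$, and hence $\sum|b_{ni}|=O(1)$. Uniform continuity of $g$, together with (A3) and (A4), gives $\max_i|\tilde g_i|\to0$. So the last sum in (4.13) tends to zero.

Let $D_n=\{j:|b_{nj}|>n^{-\alpha}\}$. Then $|D_n|=O(n^{2\alpha-1})=o(n)$. For any $z>0$,

$$\Big(\sum_{j\in D_n}b_{nj}\sigma_je_j\Big)^2\le\frac{Cz^2|D_n|}{n}+\frac Cn\sum_{j\le n}e_j^2I(|e_j|>z).$$

Apply the strong law to the monotone transforms $e_j^2I(e_j>z)$ and $e_j^2I(e_j<-z)$, and then let $z\to\infty$. This shows that the left side tends to zero a.s.

What remains of (4.13) has the form $\sum c_{nj}e_j$ with $\|c_n\|_1=O(1)$ and $\|c_n\|_\infty=O(n^{-\alpha})$. It tends to zero a.s. by Lemma 4.2(1).

*Construction of the errors.* The following construction is also used for Theorem 3.3. It proceeds in stages, at large integers $\nu_l$ with $\nu_{l+1}\ge4\nu_l$. The number $\varepsilon$ is fixed, while $\nu,J,L,N,p$ depend on the stage.

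At each stage choose $J$ disjoint blocks of $L$ odd integers in $(\nu/2,\nu]$, where $JL\le\nu/5$. On each block place a copy of the vector of Lemma 4.4, independently across blocks and stages. Call the $JN$ copies of the sets $A_s$ the *test sets* of the stage. Let all other $X_j$ be independent fair signs. With $U_j$ i.i.d. uniform on $(0,1)$ and independent of everything else, define

$$e_j=F^{-1}\Big(\frac{1+X_j}{4}+\frac{U_j}{2}\Big),$$

where $F^{-1}$ is the quantile function. Then $e_j$ has law $F$ and is nondecreasing in $(X_j,U_j)$. So $\{e_j,\ j\in S\}$ is NA whenever the signs indexed by $S$ are NA within each block. Also

$$E(e_j\mid X_j)=\kappa X_j,\qquad\kappa=2\int_{1/2}^1F^{-1}(u)\,du>0.$$

Suppose that each test set $A$ is given a nonrandom probability vector $c^A$ supported on $A$, and that $\max_A\|c^A\|_\infty\to0$ along the stages. Given the event $\Omega_s$ belonging to $A$, the errors indexed by $A$ are independent, with mean $\kappa\varepsilon$ and variance at most $2Ee_1^2$. By Chebyshev's inequality, at all late stages the event

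$$\sum_jc^A_je_j\ge\kappa\varepsilon/2 \tag{4.14}$$

has conditional probability at least $1/2$. Thus some test set of the stage satisfies (4.14) with probability at least $1-(1-p/4)^J$. The stages are independent, so the second Borel–Cantelli lemma gives

$$\sum_l\min(1,p_lJ_l)=\infty\ \Longrightarrow\ \text{a.s., (4.14) occurs at infinitely many stages.} \tag{4.15}$$

We always take $f\equiv1$, $g\equiv0$, $u_i\equiv0$ and $x_i=I(i\text{ is even})$. Each row $(W_{nj}(t_i))_j$ will be a probability vector on the odd indices. Then $\tilde x_i=x_i$, and (A1), (A2) and (A5) hold. Moreover $\tilde\beta_n=\hat\beta_n$, $\tilde g_n=\hat g_n$, and

$$\hat g_n(t_i)=\sum_jW_{nj}(t_i)e_j,\qquad\hat\beta_n-\beta=\frac1{\lfloor n/2\rfloor}\sum_{i\le n,\ i\text{ even}}\big(e_i-\hat g_n(t_i)\big). \tag{4.16}$$

The errors with even index are i.i.d., so their average tends to zero a.s.

*Necessity of $\alpha>3/4$.* Fix $k\ge2$. For all large $l$, use case (a) of Lemma 4.4 with

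$$L=4^l,\qquad\nu=5L,\qquad J=1,\qquad p=1/\log L,\qquad\varepsilon=1/(4k).$$

The left side of (4.11) is at most $7\exp(1/4)/64<1/2$. So the errors are $k$-wise NA. Also $\sum_lp_l=\infty$.

Let $t_i\equiv0$, so that (A4) holds. For $n=\nu+s$ with $1\le s\le L$, let the weights be uniform on the $s$-th test set of the stage. For all other $n$, let them be uniform on the odd integers up to $n$. The weights are $O(n^{-3/4})$, so this is an $\alpha$-scheme for every $\alpha\le3/4$. Take $c^A$ uniform on $A$. By (4.15) and (4.16),

$$\limsup_n|\hat\beta_n-\beta|\ge\kappa\varepsilon/2\quad\text{a.s.}$$

*Necessity of $k\ge4$.* In the preceding example, replace the vector of Lemma 4.4 by the classical $3$-wise independent one. Identify the block with $\mathbb F_2^{2l}$ and put $X_i=\zeta(-1)^{s\cdot i}$, where $s\in\mathbb F_2^{2l}$ and the sign $\zeta$ are independent and uniform. Every product of one, two or three distinct coordinates has mean zero, so $X$ is $3$-wise independent.

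Let $A_s=\{i:s\cdot i=0\}$, and let $\Omega_s$ be the event that $s$ is chosen and $\zeta=1$. The argument applies with $p=\varepsilon=1$. Since $|A_s|\ge L/2$, the weights are now $O(1/n)$. Thus (3.2) fails for $k\le3$ and every $\alpha$. $\square$

**Proof of Theorem 3.3:** *Sufficiency.* Every $\alpha$-scheme is a $1/2$-scheme. The argument following (4.13), with $\alpha=1/2$ and Lemma 4.2(2), proves (3.2). Next,

$$\hat g_n(t_i)-g(t_i)=(\beta-\hat\beta_n)\sum_jW_{nj}(t_i)x_j-\tilde g_i+\sum_jW_{nj}(t_i)\sigma_je_j .$$

Under (A5), the first two terms tend to zero uniformly in $i$. So does the third, by Lemma 4.2(2) applied to the $n$ rows. The same argument covers $\tilde g_n$.

*Necessity.* If $k_n/\log n\not\to\infty$, there are $K\ge1$ and stages $\nu_l$ as above with $k_{\nu_l}\le K\log\nu_l$. Use case (a) of Lemma 4.4 for part (i), and case (b) for part (ii). In both parts $\alpha<\gamma$. Choose $0<\delta\le1/5$ with $(1-\delta)\gamma>\alpha$, and set

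$$L=2\lfloor\nu^{1-\delta}\rfloor,\qquad J=\lfloor\nu^\delta/10\rfloor,\qquad p=\nu^{-\delta},\qquad k=k_\nu,\qquad\varepsilon=\delta/(2K).$$

Then $k\le2K\log L$ and $\exp(\varepsilon k)\le\nu^{\delta/2}$. Also $p\lambda+2L^{-1/4}=O(\nu^{-\delta}\log^2\nu)$. So Lemma 4.4 applies, with $2K$ in place of $K$, after finitely many stages are discarded. Finally, $pJ\to1/10$, so (4.15) applies.

The resulting errors are NA of order $(k_n)$. To see this, let $S\subset\{n,n+1,\dots\}$ with $|S|\le k_n$. If $S$ meets a block of the stage $\nu$, then $n\le\nu$, and so $|S|\le k_\nu$.

We next attach a set $A_{ni}$ of odd integers in $[1,n]$ to each pair $i\le n$.

- In part (i), a stage has $JL\le\nu$ test sets. Assign them to distinct $n\in(\nu,2\nu]$, and let $A_{ni}$ be the assigned set for all $i\le n$.
- In part (ii), a stage has $JL^2\le\nu^2$ test sets. Assign them to distinct pairs $(n,i)$ with $\nu<n\le2\nu$ and $i\le\nu$.

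In all remaining cases, let $A_{ni}$ consist of all odd integers up to $n$. Then $|A_{ni}|\ge C^{-1}n^{(1-\delta)\gamma}$ throughout.

To choose the design, draw $t_1,t_2,\dots$ independently and uniformly from $[0,1]$. Put $h_n=1/\log(n+2)$ and

$$B_{ni}=\{j\in A_{ni}:|t_j-t_i|\le h_n\}.$$

Given $t_i$, the other members of $A_{ni}$ belong to $B_{ni}$ independently, each with probability at least $h_n$. By Chernoff's bound and the Borel–Cantelli lemma, almost every draw satisfies

$$|B_{ni}|\ge h_n|A_{ni}|/2\ge n^\alpha$$

for all large $n$ and all $i\le n$. Fix such a draw in which the $t_i$ are also distinct and equidistributed. For large $n$ define $W_{nj}(t_i)=I(j\in B_{ni})/|B_{ni}|$. The other values of the weight functions play no role. This is an $\alpha$-scheme satisfying (A5).

In part (i), let $c^A$ be the average of the rows with even $i$ at the time $n$ assigned to $A$. In part (ii), let $c^A$ be the row assigned to $A$. In either case $c^A$ is a probability vector on $A$ with entries at most $\nu^{-\alpha}$. By (4.15) and (4.16), almost surely

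$$\limsup_n|\hat\beta_n-\beta|\ge\kappa\varepsilon/2\ \ \text{in part (i)},\qquad\limsup_n\max_{i\le n}|\hat g_n(t_i)-g(t_i)|\ge\kappa\varepsilon/2\ \ \text{in part (ii)}.\qquad\square$$
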